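\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Linear Stochastic Systems with i.i.d.\ Uncertainties:\\
Exact Reduced-size Conditions, and Polynomial-time Near-optimal Design for Rank-one Uncertainties or a Single Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

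\begin{document}
\maketitle

\begin{abstract}
This paper deals with state-feedback design for discrete-time linear systems with $n$ states, $m$ inputs and independent and identically distributed (i.i.d.) square-integrable coefficients. Moussa, Peaucelle, Hosoe and Fiacchini gave a sufficient Linear Matrix Inequality (LMI) of dimension $4n^2+nm$ for stabilizing the covariance, accepting conservatism in exchange for tractability. We first give a necessary and sufficient condition, made of a spectral test, linear equations and one LMI of dimension $q\le n+m$. It refines the known condition of dimension $n+m$, and $q\le n$ when the input matrix is deterministic. A small LMI does not by itself make the design tractable: we exhibit systems whose stabilizing gains all need exponentially many bits. Our main result excludes this behavior for two classes with rational data. The first has any number of inputs and rank-one uncertainties with nonsingular covariance, which includes any pattern of independent random entries. The second has one input and arbitrary uncertainties. For both, a gain whose mean-square decay factor is within $\eps$ of the optimum is computed with a number of bit operations polynomial in the data length and $\log(1/\eps)$. No initial gain, controllability hypothesis or condition number is needed.
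\end{abstract}

\section{Introduction}
Random coefficients arise in models of lossy networks, uncertain actuators and biological processes. In tube-based Stochastic Model Predictive Control (SMPC), they are handled by a pre-stabilizing gain $K$ that keeps the error covariance bounded. For i.i.d.\ coefficients, Moussa, Peaucelle, Hosoe and Fiacchini \cite{Moussa2026} showed that this covariance obeys a linear recursion with a Kronecker-based matrix $M(K)$, and that $\rho(M(K))<1$ is equivalent to mean-square stability. Their design result \cite[Theorem~3]{Moussa2026}, which follows \cite{Moussa2025,Moussa2025b}, is a sufficient LMI of dimension $4n^2+nm$. It is meant as a cheaper substitute for the exact LMI of Hosoe and Hagiwara \cite{Hosoe2019}, of dimension up to $n+n^2(n+m)$, and it can be infeasible for stabilizable systems \cite[Table~1]{Moussa2026}.

A smaller exact condition is known. Taking the joint second moment of state and input as the unknown, as in Gattami \cite{Gattami2014} and Coppens and Patrinos \cite{Coppens2022}, leads to an LMI of dimension $n+m$ with linear equations. We take this as the benchmark for size.

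Size is only one part of tractability. The running-time bounds of ellipsoid and interior-point methods involve the logarithm of the norm of a solution. Khachiyan's example shows that this logarithm can be exponential in the size of an LMI, and the general bounds on it are exponential as well \cite{Ramana1997,Porkolab1997}. Ahmadi et al.\ \cite{Ahmadi2026} found that static output-feedback gains can need exponentially many bits, and Section~\ref{sec:ex} shows the same for the present problem. A polynomial-time guarantee therefore needs an a priori bound on the gain, and such a bound needs structure. The closest work on the optimal decay factor is that of Jia, Ni and Wang \cite{Jia2025}, whose regularized value iteration gives certified bounds that become tight under an additional condition. We know of no earlier polynomial bound on the bit complexity for the classes considered here.

In this paper, we replace the sufficient condition of \cite{Moussa2026} by an exact one, under the same hypotheses, with an LMI of dimension $q\le n+m$. When $q=n+m$ it is the benchmark condition. Our main contribution is an a priori bound for two classes of systems with rational data: those with rank-one uncertainties of nonsingular covariance, and those with a single input. The first class contains the independent-channel models of \cite{Lu2002,Elia2005}. For both classes, we prove that some gain within $\eps$ of the optimal decay factor has a singly exponential norm, and we deduce that such a gain can be computed in polynomial time. For these systems, tractability thus costs no conservatism beyond a tolerance whose price is polynomial in $\log(1/\eps)$.

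\subsection*{Paper structure}
Section~\ref{sec:prob} describes the systems and the questions. Section~\ref{sec:known} collects known tools. Section~\ref{sec:exact} proves the exact condition. Section~\ref{sec:bounds} establishes the a priori bounds, and Section~\ref{sec:design} turns them into the main theorem. Section~\ref{sec:ex} shows that the structural assumptions cannot simply be dropped and compares the conditions. Section~\ref{sec:concl} states what remains open.

\subsection*{Notation}
The set of real symmetric $n\times n$ matrices is $\Sym^n$, ordered by $\succeq$ and $\succ$. We write $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, $\im$ for the range and $(\cdot)^\dagger$ for the Moore--Penrose inverse. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|x\|_P^2=x^TPx$ for $P\succeq0$. The Euclidean distance to a subspace is $\dist$. We set $J=[I_n\ \ 0]\in\R^{n\times(n+m)}$, so that $Jz=x$ for a state-input pair $z=(x,u)$.

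\section{Problem statement}\label{sec:prob}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=A(\xi_k)x_k+B(\xi_k)u_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m .
\end{equation}
The sequences $(\xi_k)$ and $(w_k)$ are i.i.d.\ and independent of each other, and $w_k$ is centered with finite covariance. We omit the argument $\xi_0$ and write $G=[A\ \ B]$. The entries of $G$ are square integrable, and we exclude the trivial case where $B=0$ almost surely (a.s.). For $K\in\R^{m\times n}$, let $A_K=A+BK$ and
\[
\cT_K(X)=\E[A_KXA_K^T],\qquad M(K)=\E[A_K\otimes A_K],\qquad \rho_*=\inf_K\rho(M(K)).
\]
A gain is called \emph{stabilizing} if $\rho(M(K))<1$. For such a gain, the error covariance of the tube-based scheme converges whenever the nominal state and input tend to zero \cite[Corollary~1]{Moussa2026}. Since $M(K)$ does not involve $w_k$, we set $w_k=0$ from now on. We also let
\[
\gamma=1+\E\|G\|_{\rm F}^2,\qquad\text{so that}\qquad \rho_*\le\rho(M(0))\le\|M(0)\|<\gamma .
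\]
The complexity results use one of the following two assumptions.

\begin{assumption}[Rank-one uncertainties]\label{as:rank}
There are a matrix $\bar G$ and vectors $e_j\in\R^n$, $c_j\in\R^{n+m}$ such that
\[
G(\xi)=\bar G+\sum_{j=1}^r\delta_j(\xi)\,e_jc_j^T,\qquad \E[\delta]=0,\qquad \Sigma:=\E[\delta\delta^T]\succ0 .
\]
\end{assumption}

\begin{assumption}[Single input]\label{as:single}
$m=1$.
\end{assumption}

In Assumption~\ref{as:rank}, the integers $n,m,r$ and the vectors $e_j,c_j$ are arbitrary, and the $\delta_j$ may be correlated. Coordinate vectors give every system whose non-constant entries have a nonsingular joint covariance, such as the first example of \cite{Moussa2026}. Independent packet losses on the inputs are also covered.

The \emph{data} are $(\bar G,e_j,c_j,\Sigma)$ under Assumption~\ref{as:rank}, and the second moments of the entries of $G$ otherwise. In Sections~\ref{sec:bounds} and~\ref{sec:design}, the data and a tolerance $\eps\in(0,1]$ are rational, and $L\ge2$ is their total binary length. A tolerance $\eps=2^{-b}$ thus contributes $O(b)$ to $L$.

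We consider three problems. \textbf{First}, we seek a necessary and sufficient condition of small dimension for the existence of $K$ with $\rho(M(K))<\lambda$, for an arbitrary system \eqref{eq:sys}. \textbf{Second}, under Assumption~\ref{as:rank} or~\ref{as:single}, we bound the norm of some gain satisfying $\rho(M(K))\le\rho_*+\eps$. \textbf{Third}, under either assumption, we compute such a gain in time polynomial in $L$.

\section{Existing mean-square stability and complexity results}\label{sec:known}
The spectral radius of $M(K)$ equals that of $\cT_K$ on $\Sym^n$ \cite[Lemma~2]{Moussa2026}. We use the following standard consequences of positivity.

\begin{lemma}\label{lem:pos}
Let $\cT(X)=\E[YXY^T]$ for a square-integrable random matrix $Y\in\R^{n\times n}$, and let $\lambda>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\cT(X)\prec\lambda X$ for some $X\succ0$, then $\rho(\cT)<\lambda$.
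\item If $\cT^k(X)\succeq\lambda^kX$ for some $k\ge1$ and some nonzero $X\succeq0$, then $\rho(\cT)\ge\lambda$.
\item If $\rho(\cT)<\lambda$, then $(\lambda\id-\cT)^{-1}$ preserves positive definiteness.
\end{enumerate}
\end{lemma}

Items (a) and (b) follow by iterating the inequality, and (c) follows from the Neumann series. The lemma also applies to the adjoint $\cT^*(P)=\E[Y^TPY]$, which has the same spectral radius.

The joint second-moment approach \cite{Gattami2014,Coppens2022} rests on the following implication. For $Z\in\Sym^{n+m}$ with blocks $Z_{11}=JZJ^T$ and $Z_{21}\in\R^{m\times n}$,
\begin{equation}\label{eq:lift}
Z\succ0,\quad \lambda Z_{11}\succ\E[GZG^T]
\quad\Longrightarrow\quad \rho(M(K))<\lambda\ \text{ for }K=Z_{21}Z_{11}^{-1}.
\end{equation}
Indeed, a Schur complement gives $\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]Z_{11}\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]^T\preceq Z$, so that $\cT_K(Z_{11})\prec\lambda Z_{11}$.

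We call a nonnegative quantity \emph{moderate} if it is at most $2^{L^c}$ for an absolute constant $c$. We call a rational matrix \emph{short} if its binary length is at most $L^c$. The following matrices are short \cite[Chapter~3]{Schrijver1986}: products of polynomially many short matrices, the Moore--Penrose inverse of a short matrix, and the orthogonal projectors onto its range and kernel. A short matrix has a moderate norm, and a positive short number has a moderate reciprocal. In particular, the distance from a short vector to the range of a short matrix either vanishes or has a moderate reciprocal.

Finally, we recall the central-cut ellipsoid method.

\begin{lemma}[{\cite[Theorem~3.2.1]{GLS1988}}]\label{lem:ell}
Let $\mathcal Z\subset\R^d$ be a closed convex set, given by a separation oracle and contained in the ball of known rational radius $R$ about the origin. Let $\eta>0$ be rational. In oracle time polynomial in $d$ and in the lengths of $R$ and $\eta$, one can either find a rational point within distance $\eta$ of $\mathcal Z$, or certify that the volume of $\mathcal Z$ is at most $\eta$.
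\end{lemma}

\section{Exact reduced-size design condition}\label{sec:exact}
This section needs neither of the two assumptions. The idea is that the part of $A$ which is orthogonal to the entries of $B$ is unaffected by feedback, and can be absorbed in a linear equation. The gain is then eliminated as in covariance assignment \cite{Hotz1987}.

Let $\hat A$ be the entrywise orthogonal projection of $A$, for the inner product $\E[fg]$, onto the linear span of the entries of $B$. Define
\[
A^\circ=A-\hat A,\qquad \cT^\circ(X)=\E[A^\circ XA^{\circ T}],\qquad \hat G=[\hat A\ \ B],\qquad q=\operatorname{rank}\E[\hat G^T\hat G].
\]
If that span has dimension $s$, expanding $\hat G$ in an orthonormal basis of it gives
\[
q\le\min\{n+m,\ ns\}.
\]
In particular, $q\le n$ when $B$ is deterministic, or is a random multiple of a fixed matrix.

Choose $[C_x\ \ C_u]\in\R^{q\times(n+m)}$ with the same row space as $\E[\hat G^T\hat G]$. Then $\hat G=H[C_x\ \ C_u]$ a.s., where $H=\hat G[C_x\ \ C_u]^\dagger$. Let the columns of $N$ form a basis of $\ker C_u^T$. If this kernel is trivial, all terms containing $N$ are omitted.

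\begin{theorem}\label{th:exact}
Let $\lambda>0$. There is a gain with $\rho(M(K))<\lambda$ if and only if $\rho(\cT^\circ)<\lambda$ and some $\Xi\in\Sym^q$ satisfies
\begin{equation}\label{eq:LMI}
\Xi\succ0,\qquad N^T\big(\Xi-C_xX(\Xi)C_x^T\big)N=0,
\end{equation}
where $X(\Xi)=(\lambda\id-\cT^\circ)^{-1}\big(I_n+\E[H\Xi H^T]\big)$ is affine in $\Xi$. In this case, one such gain is
\begin{equation}\label{eq:K}
K=-(C_u^T\Xi^{-1}C_u)^\dagger C_u^T\Xi^{-1}C_x .
\end{equation}
\end{theorem}

\paragraph*{Proof}
Write $C_K=C_x+C_uK$. The entries of $A^\circ$ are orthogonal to those of $\hat G$, so
\begin{equation}\label{eq:split}
\cT_K(X)=\cT^\circ(X)+\E[HC_KXC_K^TH^T].
\end{equation}

Suppose that the condition holds, and let $K$ be given by \eqref{eq:K}. Lemma~\ref{lem:pos}(c) gives $X:=X(\Xi)\succ0$. The ranges of $\Xi^{-1/2}C_u$ and $\Xi^{1/2}N$ are orthogonal complements, and \eqref{eq:K} makes $\Xi^{-1/2}C_K$ the projection of $\Xi^{-1/2}C_x$ onto the second one. Hence $C_K=\Xi N(N^T\Xi N)^{-1}N^TC_x$. By \eqref{eq:LMI},
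\[
C_KXC_K^T=\Xi N(N^T\Xi N)^{-1}N^T\Xi\preceq\Xi .
\]
With \eqref{eq:split}, this gives $\cT_K(X)\preceq\lambda X-I$, and Lemma~\ref{lem:pos}(a) applies.

Conversely, let $\rho(M(K))<\lambda$ and set
\[
X=(\lambda\id-\cT_K)^{-1}\big(I+\E[HC_uC_u^TH^T]\big)\succ0,\qquad \Xi=C_KXC_K^T+C_uC_u^T .
\]
Then $\cT^\circ(X)\preceq\cT_K(X)\prec\lambda X$, so $\rho(\cT^\circ)<\lambda$. The matrix $[C_K\ \ C_u]$ has rank $q$, so $\Xi\succ0$. Finally, \eqref{eq:split} gives $X=X(\Xi)$, and $N^TC_u=0$ gives the equation in \eqref{eq:LMI}.
\eop

When $q=n+m$, one may take $[C_x\ \ C_u]=I$, and \eqref{eq:LMI} becomes the known stationary equation for the joint second moment. Theorem~\ref{th:exact} is therefore new only when $q<n+m$.

The condition of \cite{Moussa2026} has a different format: it has no equations, and $K=TS^{-1}$ with free matrices $S,T$. The next proposition limits how small a condition in that format can be, even a conservative one.

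\begin{proposition}\label{prop:size}
Suppose that the set of stabilizing gains is bounded. Consider a feasible LMI of dimension $d$ in free variables $S\in\R^{n\times n}$, $T\in\R^{m\times n}$ and possibly others. If every solution has $S$ invertible and $TS^{-1}$ stabilizing, then $d(d+1)\ge n(n+1)+2nm$. In particular, $d\ge n+m\ge q$ whenever $m(m-1)<2n$.
\end{proposition}

\paragraph*{Proof}
Fix a solution. The directions $(S',T')$ that leave the matrix of the LMI unchanged form a space of dimension at least $n^2+nm-d(d+1)/2$. Take such a direction with $S^{-1}S'$ symmetric. Since $S+tS'$ is invertible for all real $t$, we have $S'=0$. Boundedness then forces $T'=0$. Thus the skew-symmetric part of $S^{-1}S'$ determines the direction, and the space has dimension at most $n(n-1)/2$. This is the first inequality. If $d\le n+m-1$, it gives $m(m-1)\ge2n$.
\eop

The boundedness hypothesis holds, for example, when the covariance of all the entries of $G$ is at least $\sigma I$ with $\sigma>0$, because then $\cT_K(I)\succeq\sigma(n+\|K\|_{\rm F}^2)I$.

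\section{A priori bounds on near-optimal gains}\label{sec:bounds}

\subsection{Rank-one uncertainties}
Throughout this subsection, Assumption~\ref{as:rank} holds. The solution $P$ of a discounted Riccati equation assigns the weight $e_j^TPe_j$ to the $j$th uncertainty. We locate a wide gap among these weights. Rationality then forces the uncertainties below the gap to be \emph{exactly} decoupled from those above it. If $P$ were too large, this decoupling would certify that no gain comes close to $\rho_*$.

The decoupling is described by the output-nulling subspaces of geometric control \cite{Trentelman2001}. Stabilization under arbitrarily large noise intensities, where decoupling also plays a role, was studied by Willems and Willems \cite{Willems1976}. Here we need quantitative estimates that are uniform over all subsets of uncertainties.

A \emph{nominal trajectory} is a sequence $\mathbf z=(z_k)_{k\ge0}$ in $\R^{n+m}$ with $Jz_{k+1}=\bar Gz_k$. For any sequence of vectors, let $|\mathbf z|_\lambda^2=\sum_k\lambda^{-k}\|z_k\|^2$. For $\cH\subset\{1,\dots,r\}$, let $C_\cH$ have the rows $c_j^T$, $j\in\cH$, with $C_\emptyset=0$.

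\begin{lemma}\label{lem:geo}
There are $\lambda\in[\rho_*+\eps/2,\rho_*+\eps]$ and a moderate $\kappa_0$ with the following property. For every $\cH$, there are subspaces $\cS\subset\R^{n+m}$ and $\cV\subset\R^n$ such that
\[
C_\cH\cS=\{0\},\qquad J\cS=\cV,\qquad \bar G\cS\subset\cV,
\]
and:
\begin{enumerate}[label=(\alph*),nosep]
\item every $x\in\cV$ equals $Jz_0$ for a nominal trajectory in $\cS$ with $|\mathbf z|_\lambda\le\kappa_0\|x\|$;
\item every nominal trajectory with $|\mathbf z|_\lambda<\infty$ satisfies $\dist(z_0,\cS)\le\kappa_0|C_\cH\mathbf z|_\lambda$;
\item for every $j$, either $e_j\in\cV$ or $\dist(e_j,\cV)\ge1/\kappa_0$.
\end{enumerate}
\end{lemma}

\paragraph*{Proof}
All length bounds below are uniform in $\cH$.

\emph{Step 1: rational subspaces.} Put $C=C_\cH$ and $\nu=n+m$. Define $\cS_0=\R^\nu$ and
\[
\cS_{k+1}=\{z:\ Cz=0,\ \bar Gz\in J\cS_k\}.
\]
This sequence is nonincreasing, and it is constant for $k\ge\nu$. Let $\cS_*=\cS_\nu$ and $\cV_*=J\cS_*$, so that $C\cS_*=\{0\}$ and $\bar G\cS_*\subset\cV_*$. The subspace $\cS_*$ consists of the first blocks of the vectors in the kernel of the short matrix
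\[
O:(z_0,\dots,z_{\nu-1})\mapsto\big((Cz_i)_{i<\nu},\ (Jz_{i+1}-\bar Gz_i)_{i<\nu-1}\big).
\]
Hence the orthogonal projector $\Pi_*$ onto $\cS_*$ is short, and every nominal trajectory satisfies
\begin{equation}\label{eq:hoff}
\dist(z_k,\cS_*)^2\le\|O^\dagger\|^2\sum_{i<\nu}\|Cz_{k+i}\|^2 .
\end{equation}
Introduce the short matrices
\[
D=(J\Pi_*)^\dagger,\qquad D_0=\Pi_*-DJ\Pi_*,\qquad F=\bar GD,\qquad B_0=\bar GD_0 .
\]
The ranges of $D$ and $D_0$ lie in $\cS_*$, so those of $F$ and $B_0$ lie in $\cV_*$. Moreover, $JD_0=0$, $JDx=x$ for $x\in\cV_*$, and
\begin{equation}\label{eq:inner}
\bar Gs=FJs+B_0s\qquad(s\in\cS_*).
\end{equation}
Let $\cR=\im[B_0\ \ FB_0\ \cdots\ F^{n-1}B_0]$. Both $\cR$ and $\cV_*$ are $F$-invariant, and $\cR\subset\cV_*$.

\emph{Step 2: choice of $\lambda$.} As $\cH$ varies, the matrices $F$ have at most $n2^r$ eigenvalues $\mu$ in total. The values of $\lambda$ within $\eps/(n2^{r+3})$ of some $|\mu|^2$ have measure at most $\eps/4$. We fix $\lambda\in[\rho_*+\eps/2,\rho_*+\eps]$ outside this set. Both $\lambda$ and $1/\lambda$ are moderate.

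On the circle $|\zeta|=\sqrt\lambda$, each $1/|\zeta-\mu|$ is moderate, and hence so is
\[
\|(\zeta I-F)^{-1}\|\le\|\zeta I-F\|^{n-1}/|\det(\zeta I-F)| .
\]
Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $F$ for the inside and the outside of the circle. Write $F^{-k}\Pi_+$ for the inverse powers of $F$ on $\im\Pi_+$. All these matrices are real polynomials in $F$, so they preserve $\cR$ and $\cV_*$. On the circle,
\[
(\zeta I-F)^{-1}=\sum_{k\ge0}\zeta^{-k-1}F^k\Pi_--\sum_{k\ge0}\zeta^kF^{-k-1}\Pi_+ .
\]
By Parseval's identity, the sums
\begin{equation}\label{eq:pars}
\sum_{k\ge0}\lambda^{-k}\|F^k\Pi_-\|^2\qquad\text{and}\qquad\sum_{k\ge0}\lambda^{k}\|F^{-k-1}\Pi_+\|^2
\end{equation}
are moderate, and so are $\|\Pi_-\|$ and $\|\Pi_+\|$. We define
\[
\cV=\{x\in\cV_*:\ \Pi_+x\in\cR\},\qquad \cS=\{s\in\cS_*:\ Js\in\cV\}.
\]
The subspace $\cV$ is $F$-invariant and contains $\cR$ and $\Pi_-\cV_*$. Together with \eqref{eq:inner}, this gives the three relations in the statement.

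\emph{Step 3: proof of (a).} Split $x=\Pi_-x+\Pi_+x$. For the first part, take $z_k=DF^k\Pi_-x$ and use \eqref{eq:pars}. The second part lies in $\cR$. It can therefore be steered to zero in $n$ steps by the system $y_{k+1}=Fy_k+B_0v_k$. The least-norm inputs doing so are obtained from $\Pi_+x$ through a short matrix. Take $z_k=Dy_k+D_0v_k$ for $k<n$, and $z_k=0$ afterwards. Both sequences are nominal trajectories in $\cS$, and their sum satisfies (a).

\emph{Step 4: proof of (b).} Put $s_k=\Pi_*z_k$, $t_k=z_k-s_k$ and $y_k=Js_k$. By \eqref{eq:inner},
\[
y_{k+1}=Fy_k+B_0s_k+d_k,\qquad d_k=\bar Gt_k-Jt_{k+1}.
\]
By \eqref{eq:hoff}, both $|\mathbf t|_\lambda$ and $|\mathbf d|_\lambda$ are at most moderate multiples of $|C\mathbf z|_\lambda$. Solving the recursion backwards on $\im\Pi_+$ gives
\[
\Pi_+y_0=F^{-k}\Pi_+y_k-\sum_{i<k}F^{-i-1}\Pi_+(B_0s_i+d_i).
\]
The first term tends to zero, by \eqref{eq:pars} and $|\mathbf z|_\lambda<\infty$. The terms containing $B_0$ lie in $\cR$. Since $\Pi_-y_0\in\cV$ and $\cR\subset\cV$, the Cauchy--Schwarz inequality yields
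\[
\dist(y_0,\cV)\le\dist(\Pi_+y_0,\cR)\le\Big(\sum_{i\ge0}\lambda^i\|F^{-i-1}\Pi_+\|^2\Big)^{1/2}|\mathbf d|_\lambda .
\]
For every $v\in\cV$, the vector $s_0-D(y_0-v)$ lies in $\cS$. Hence $\dist(z_0,\cS)\le\|t_0\|+\|D\|\dist(y_0,\cV)$, which proves (b).

\emph{Step 5: proof of (c).} The subspace $\cV$ need not be rational, so an argument is required. Let $e=e_j\notin\cV$. If $e\notin\cV_*$, then $\dist(e,\cV)\ge\dist(e,\cV_*)$, and the latter has a moderate reciprocal.

Now let $e\in\cV_*$. Let $\chi$ be the monic polynomial of least degree $d$ with $\chi(F)e\in\cR$. It divides the characteristic polynomial of $F$, and $d\ge1$ because $e\notin\cR$. If $\chi$ had no root outside the circle, then $\chi(F)$ would be invertible on $\im\Pi_+$, with an inverse polynomial in $F$. This would give $\Pi_+e\in\cR$, that is, $e\in\cV$. So $\chi$ has a root $\mu$ outside the circle.

Complexify all subspaces, and set $\psi(\zeta)=\chi(\zeta)/(\zeta-\mu)$ and $y=\psi(F)e$. As $\psi$ is monic of degree $d-1$,
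\[
\dist(y,\cR)\ge\omega:=\dist\big(F^{d-1}e,\ \cR+\operatorname{span}\{e,\dots,F^{d-2}e\}\big).
\]
Minimality of $d$ gives $\omega>0$. The vector and the subspace defining $\omega$ are short, so $1/\omega$ is moderate. Next, $(F-\mu I)y\in\cR$, and $F-\mu I$ has a polynomial inverse on $\im\Pi_-$, so $\Pi_-y\in\cR$. For every $v\in\cV$, we also have $\psi(F)\Pi_+v\in\cR$. Thus $y-\psi(F)\Pi_+(e-v)\in\cR$, and
\[
\omega\le(2\|F\|)^{d-1}\|\Pi_+\|\,\|e-v\| .
\]
This proves (c).
\eop

The following theorem is the central estimate of the paper.

\begin{theorem}\label{th:rank}
Under Assumption~\ref{as:rank}, with rational data and $\eps$ of total length $L$, there is a gain such that
\[
\rho(M(K))<\rho_*+\eps\qquad\text{and}\qquad\|K\|\le2^{L^c},
\]
where $c$ is an absolute constant.
\end{theorem}

\paragraph*{Proof}
Take $\lambda$ and $\kappa_0$ from Lemma~\ref{lem:geo}.

\emph{Step 1: Riccati equation.} Consider the usual value iteration
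\[
P_0=0,\qquad \|x\|_{P_{k+1}}^2=\min_{Jz=x}\big(\|z\|^2+\lambda^{-1}\E\|Gz\|_{P_k}^2\big).
\]
It is nondecreasing. Since $\lambda>\rho_*$, some $K'$ has $\rho(M(K'))<\lambda$, and by induction $P_k\preceq\lambda(\lambda\id-\cT_{K'}^*)^{-1}(I+K'^TK')$. The limit $P\succeq I$ satisfies
\begin{equation}\label{eq:ric}
\|x\|_P^2=\min_{Jz=x}Q(z),\qquad Q(z)=\|z\|^2+\lambda^{-1}\E\|Gz\|_P^2 .
\end{equation}
The minimizer is $z=(x,Kx)$ for some $K$, and $P=I+K^TK+\lambda^{-1}\cT_K^*(P)$. Hence $\rho(M(K))<\lambda\le\rho_*+\eps$ and $\|K\|^2\le\|P\|$. It remains to show that $\|P\|$ is moderate.

Write $Q(z)=\ell(z)+\lambda^{-1}\|\bar Gz\|_P^2$. Then $\ell(z)=\|z\|^2+\lambda^{-1}\operatorname{tr}(Y\Sigma Y^T)$, where $Y$ has the columns $(c_j^Tz)P^{1/2}e_j$. Let $\pi_j=\|e_j\|_P^2$, and let $\sigma_-$ and $\sigma_+$ be the extreme eigenvalues of $\Sigma$. Then
\begin{equation}\label{eq:stage}
\frac{\sigma_-}{\lambda}\sum_j\pi_j(c_j^Tz)^2\ \le\ \ell(z)-\|z\|^2\ \le\ \frac{\sigma_+}{\lambda}\sum_j\pi_j(c_j^Tz)^2 .
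\end{equation}
Since $\Sigma\succ0$ is short, $\sigma_+$ and $1/\sigma_-$ are moderate.

\emph{Step 2: a gap among the weights.} Define
\[
\kappa=(1+\kappa_0^2)\Big(1+\frac{\lambda}{\sigma_-}+\frac{\sigma_+}{\lambda}\sum_j\|c_j\|^2\Big),\qquad
\eta=\frac{\eps}{16\lambda}\le\frac18,\qquad
\Lambda=\frac{\kappa^2(1+\sqrt{\gamma/\lambda})^2}{\eta^2}.
\]
Both $\kappa$ and $\Lambda$ are moderate, and $\Lambda>\kappa^2$. One of the $r+1$ intervals $(\Lambda^i,\Lambda^{i+1}]$, $0\le i\le r$, contains no $\pi_j$. Call it $(\tau,\Lambda\tau]$, so that $1\le\tau\le\Lambda^r$. Let $\cH=\{j:\pi_j>\Lambda\tau\}$, and take $\cS,\cV$ from Lemma~\ref{lem:geo}. We claim that
\begin{align}
\|x\|_P^2&\le\kappa\tau\|x\|^2&&(x\in\cV),\label{eq:low}\\
Q(z)&\ge\kappa^{-1}\Lambda\tau\dist(z,\cS)^2&&(z\in\R^{n+m}).\label{eq:high}
\end{align}

For \eqref{eq:low}, iterate \eqref{eq:ric} along the trajectory of Lemma~\ref{lem:geo}(a). The terminal term tends to zero, so $\|x\|_P^2\le\sum_k\lambda^{-k}\ell(z_k)$. Along this trajectory, only the indices $j\notin\cH$ contribute to \eqref{eq:stage}, and they have $\pi_j\le\tau$. This gives \eqref{eq:low}.

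For \eqref{eq:high}, extend $z_0=z$ to a nominal trajectory by $u_k=Kx_k$ for $k\ge1$. By \eqref{eq:ric} and \eqref{eq:stage},
\[
Q(z)\ge\sum_k\lambda^{-k}\ell(z_k)\ge|\mathbf z|_\lambda^2+\frac{\sigma_-\Lambda\tau}{\lambda}|C_\cH\mathbf z|_\lambda^2 .
\]
In particular $|\mathbf z|_\lambda<\infty$, and Lemma~\ref{lem:geo}(b) gives \eqref{eq:high}.

\emph{Step 3: exact decoupling.} Let $j\notin\cH$. Since $\dist(Jz,\cV)\le\dist(z,\cS)$, relations \eqref{eq:ric} and \eqref{eq:high} give
\[
\tau\ge\pi_j\ge\kappa^{-1}\Lambda\tau\dist(e_j,\cV)^2 .
\]
Thus $\dist(e_j,\cV)^2\le\kappa/\Lambda<\kappa_0^{-2}$, and Lemma~\ref{lem:geo}(c) forces $e_j\in\cV$. For $j\in\cH$, the row $c_j^T$ vanishes on $\cS$. Consequently,
\begin{equation}\label{eq:inv}
G\cS\subset\cV\quad\text{a.s.}
\end{equation}

\emph{Step 4: $\cV=\R^n$.} Suppose otherwise. Let $\Pi\ne0$ be the orthogonal projector onto $\cV^\perp$, and let $\tilde P=\Pi P\Pi\ne0$. By \eqref{eq:low} and the triangle inequality,
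\[
\big|\,\|x\|_P-\|x\|_{\tilde P}\big|\le\sqrt{\kappa\tau}\,\|x\|\qquad(x\in\R^n).
\]
Take $z\in\cS^\perp$. Then \eqref{eq:high} gives $\sqrt{\kappa\tau}\,\|z\|\le\kappa\Lambda^{-1/2}Q(z)^{1/2}$. Using \eqref{eq:ric}, Minkowski's inequality and $\kappa\tau\ge1$, we obtain
\begin{align*}
\|Jz\|_{\tilde P}&\le Q(z)^{1/2}+\sqrt{\kappa\tau}\,\|z\|\le(1+\eta)Q(z)^{1/2},\\
Q(z)^{1/2}&\le\big(\lambda^{-1}\E\|Gz\|_{\tilde P}^2\big)^{1/2}+\big(1+\sqrt{\gamma/\lambda}\big)\sqrt{\kappa\tau}\,\|z\|\\
&\le\big(\lambda^{-1}\E\|Gz\|_{\tilde P}^2\big)^{1/2}+\eta\,Q(z)^{1/2}.
\end{align*}
Since $\lambda(1-\eta)^2/(1+\eta)^2\ge\lambda(1-4\eta)=\lambda-\eps/4$, it follows that
\begin{equation}\label{eq:cert}
\E\|Gz\|_{\tilde P}^2\ge(\lambda-\eps/4)\,\|Jz\|_{\tilde P}^2 .
\end{equation}
By \eqref{eq:inv} and $J\cS=\cV$, neither side changes when an element of $\cS$ is added to $z$. So \eqref{eq:cert} holds for all $z$. Taking $z=(x,K'x)$ gives $\cT_{K'}^*(\tilde P)\succeq(\lambda-\eps/4)\tilde P$ for \emph{every} gain $K'$. Lemma~\ref{lem:pos}(b) then yields $\rho_*\ge\lambda-\eps/4\ge\rho_*+\eps/4$, a contradiction.

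Hence $\cV=\R^n$, and \eqref{eq:low} gives $\|P\|\le\kappa\Lambda^r$. This is moderate because $r\le L$.
\eop

\subsection{Single-input systems}
We now allow arbitrary square-integrable $A$ and $B$, with any correlation, and take $m=1$. Define the reachability Gramian
\[
W_c=\sum_{j=0}^{n-1}\cT_0^j\big(\E[BB^T]\big),
\]
and let $\Pi_c$ be the orthogonal projector onto its range. In the deterministic case, a stable characteristic polynomial has bounded coefficients, and this bounds the gain. The proof below replaces that fact by a time-domain version of the dominant-term argument of Pellet and Rouch\'e.

\begin{theorem}\label{th:single}
Under Assumption~\ref{as:single}, every gain with $\rho(M(K))<\gamma$ satisfies
\[
\rho(M(K\Pi_c))=\rho(M(K))\qquad\text{and}\qquad
\|K\Pi_c\|^2\le n\big(36\,n^2\gamma\,256^{n^2}\big)^n\|W_c^\dagger\| .
\]
In particular, for rational data, the conclusion of Theorem~\ref{th:rank} also holds under Assumption~\ref{as:single}.
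\end{theorem}

\paragraph*{Proof}
For $X\succeq0$, the range of $\cT_0(X)$ is the smallest subspace that contains $A\im X$ a.s. The ranges of the partial sums defining $W_c$ therefore increase strictly until they become constant. Hence $\im W_c$ contains $B$ and is $A$-invariant a.s. In the splitting $\im W_c\oplus\ker W_c$, the matrices $A+BK$ and $A+BK\Pi_c$ are block triangular with the same diagonal blocks. After a permutation, the same holds for $M(K)$ and $M(K\Pi_c)$. This proves the equality.

Set $\alpha_0=1$ and $\alpha_j=\big(K\cT_0^{j-1}(\E[BB^T])K^T\big)^{1/2}$ for $j\ge1$. We first show that
\begin{equation}\label{eq:pellet}
\alpha_t\theta^t\le\sum_{j\ge0,\ j\ne t}\alpha_j\theta^j\qquad(t\ge1,\ \ 0<\theta\le\gamma^{-1/2}).
\end{equation}
Run \eqref{eq:sys} with $x_0=0$, $u_0=1$ and $u_k=Kx_k$ for $k\ge1$. Since $\theta^2\rho(M(K))<1$, the number $U=(\sum_{k\ge0}\theta^{2k}\E[u_k^2])^{1/2}$ is finite, and $U\ge1$. For $k\ge1$,
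\[
u_k=\sum_{j=1}^kg_{k,j}u_{k-j},\qquad g_{k,j}=KA(\xi_{k-1})\cdots A(\xi_{k-j+1})B(\xi_{k-j}).
\]
The scalar $g_{k,j}$ is independent of $u_{k-j}$, and $\E[g_{k,j}^2]=\alpha_j^2$. Equip random sequences with the norm $(\sum_{k\ge1}\theta^{2k}\E[f_k^2])^{1/2}$. The sequence $(g_{k,j}u_{k-j})_k$, extended by zero for $k<j$, has norm exactly $\alpha_j\theta^jU$. The sequence $(u_k)_{k\ge1}$ has norm at most $U$. Isolating the term $j=t$ and applying Minkowski's inequality proves \eqref{eq:pellet}.

Let $d=n^2$ and $\vartheta=(6n\sqrt\gamma\,16^d)^{-1}$. Let $t$ maximize $\alpha_j\vartheta^j4^{j^2}$ over $0\le j\le d$, and suppose that $t\ge1$. Put $\theta=16^t\vartheta$ and $y_j=\alpha_j\theta^j$. Then $d\gamma\theta^2\le1/36$ and $y_t>0$. Maximality gives
\[
y_j\le4^{-(j-t)^2}y_t\qquad(0\le j\le d).
\]
The eigenvalues of $M(0)$ have modulus below $\gamma$. By the Cayley--Hamilton theorem, for $j>d$,
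\[
y_j^2\le\sum_{i=1}^d(d\gamma\theta^2)^iy_{j-i}^2\le\sum_{i=1}^d36^{-i}y_{j-i}^2 .
\]
The bound $y_j\le4^{d-j}y_t$ holds for $j\le d$. It extends to all $j$ by induction, because $\sum_{i\ge1}(16/36)^i<1$. Therefore
\[
\sum_{j\ne t}y_j\le\Big(2\sum_{i\ge1}4^{-i^2}+\frac13\Big)y_t<y_t,
\]
which contradicts \eqref{eq:pellet}. So $t=0$, and $\alpha_j\le\vartheta^{-j}$ for $j\le d$. Thus $KW_cK^T=\sum_{j=1}^n\alpha_j^2\le n\vartheta^{-2n}$, which gives the stated bound.

For the last assertion, choose $K$ with $\rho(M(K))<\min\{\gamma,\rho_*+\eps\}$, and note that $W_c^\dagger$ is short.
\eop

\section{Covariance-stabilizing controller design in polynomial time}\label{sec:design}
We now combine the a priori bounds with \eqref{eq:lift}. The next lemma holds for every system with rational second moments.

\begin{lemma}\label{lem:test}
Given rational $\lambda\in(0,\gamma]$, $\eps\in(0,1]$ and $R\ge1$, one can do one of the following, in time polynomial in their lengths and in that of the data:
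\begin{enumerate}[label=(\alph*),nosep]
\item return a rational gain with $\rho(M(K))<\lambda$;
\item assert correctly that no gain with $\|K\|\le R$ has $\rho(M(K))\le\lambda-\eps$.
\end{enumerate}
\end{lemma}

\paragraph*{Proof}
Let $\beta=\gamma(2+R^2)$ and $R_1=(3\gamma+1)\,n(\beta/\eps)^{n^2}+3$. Consider
\[
\mathcal Z=\{Z\in\Sym^{n+m}:\ I\preceq Z\preceq R_1I,\ \ \lambda Z_{11}-\E[GZG^T]\succeq I\}.
\]
Symmetric Gaussian elimination provides a polynomial-time separation oracle for this set. Apply Lemma~\ref{lem:ell}, with the upper-triangular entries as coordinates and $\eta=\min\{1/(8\gamma),(n+m)^{-(n+m)^2}\}$.

Suppose that a point is returned. It is within $1/(4\gamma)$ of $\mathcal Z$ in spectral norm. Since $\lambda\le\gamma$ and $\E[GG^T]\preceq\gamma I$, it satisfies the hypothesis of \eqref{eq:lift}. This gives (a).

Otherwise, the volume of $\mathcal Z$ is at most $\eta$, and we show that (b) holds. Suppose that $\|K\|\le R$ and $\rho(M(K))\le\lambda-\eps$. Then $\|\lambda I-M(K)\|\le\beta$ and $|\det(\lambda I-M(K))|\ge\eps^{n^2}$. Hence $X=(\lambda\id-\cT_K)^{-1}(I)\succ0$ has norm at most $n\beta^{n^2-1}\eps^{-n^2}$. The matrix $Z^0=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]X\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]^T$ therefore satisfies
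\[
0\preceq Z^0\preceq n(\beta/\eps)^{n^2}I,\qquad \lambda Z^0_{11}-\E[GZ^0G^T]=I .
\]
It follows that $\mathcal Z$ contains $(3\gamma+1)Z^0+Y$ whenever $I\preceq Y\preceq3I$. So $\mathcal Z$ contains a cube of side $2/(n+m)$, whose volume exceeds $\eta$. This is a contradiction.
\eop

We can now state the main theorem.

\begin{theorem}\label{th:main}
Consider systems \eqref{eq:sys} with rational data that satisfy Assumption~\ref{as:rank} or Assumption~\ref{as:single}. There is a deterministic algorithm that, given the data and $\eps=2^{-b}$, returns a rational gain $K$ and a rational number $\lambda$ with
\[
\rho_*\le\rho(M(K))<\lambda\le\rho_*+\eps .
\]
Its number of bit operations is polynomial in the data length and $b$. Moreover, if $\rho_*<1$, a stabilizing gain can be found in time polynomial in the data length and $\log\frac1{1-\rho_*}$, without knowing $\rho_*$.
\end{theorem}

\paragraph*{Proof}
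By Theorems~\ref{th:rank} and~\ref{th:single}, applied with $\eps/4$, there is an absolute integer $c$ such that some gain of norm at most $R=2^{L^c}$ has $\rho(M(K))<\rho_*+\eps/4$.

Start from $\lambda_-=0$, $\lambda_+=\gamma$ and $K=0$. At each step, apply Lemma~\ref{lem:test} at the midpoint $\lambda$ of $[\lambda_-,\lambda_+]$, with tolerance $\eps/4$ and radius $R$. In case (a), store the new gain and set $\lambda_+=\lambda$. In case (b), the choice of $R$ gives $\lambda-\eps/4<\rho_*+\eps/4$, and we set $\lambda_-=\lambda$. The relations
\[
\rho(M(K))<\lambda_+,\qquad\lambda_-\le\rho_*+\eps/2
\]
are thus preserved. After $\lceil\log_2(2\gamma/\eps)\rceil$ steps, we have $\lambda_+-\lambda_-\le\eps/2$, and we return $(K,\lambda_+)$. Each step takes polynomial time.

For the last assertion, run the algorithm with $b=1,2,\dots$ until the returned $\lambda$ is at most $1$. This happens at the latest when $2^{-b}\le1-\rho_*$.
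\eop

\begin{remark}
The subspaces of Lemma~\ref{lem:geo} and the $2^r$ subsets $\cH$ appear only in the analysis. The algorithm solves LMIs with blocks of dimension at most $n+m$.
\end{remark}

\section{Example and comparison}\label{sec:ex}

\subsection{Role of the assumptions}
Theorem~\ref{th:main} does not follow from convexity alone. With many inputs, it fails once each uncertain parameter is allowed to occur in two entries. The construction uses repeated squaring, as do Khachiyan's example \cite{Ramana1997} and the output-feedback example of \cite{Ahmadi2026}.

\begin{proposition}\label{prop:ex}
For every $h\ge1$, there is a system with $n=2h+3$, $m=h+1$, data of length polynomial in $h$ and $\rho_*=0$, all of whose stabilizing gains satisfy $\|K\|>\frac34\,2^{2^h}$. Its uncertain parameters are independent, and each multiplies a matrix with two nonzero entries.
\end{proposition}

\paragraph*{Proof}
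The state consists of $s\in\R$ and $y^0,\dots,y^h\in\R^2$. The inputs are $u^0,\dots,u^h$. Let $\delta_j,\delta_j'$, for $0\le j\le h$, be independent and uniform on $\{-2,2\}$. Writing $+$ for the next time, define
\[
s^+=\delta_0\big(y^0_1-\tfrac12y^0_2\big),\qquad
(y^h)^+=\delta_0'\begin{pmatrix}s\\u^0\end{pmatrix},\qquad
(y^{j-1})^+=\delta_j\begin{pmatrix}y^j_1\\u^j\end{pmatrix}+\delta_j'\begin{pmatrix}u^j\\y^j_2\end{pmatrix},
\]
for $1\le j\le h$. Put $a_j=2^{2^j}$ and $\varphi_j(y)=y_1-y_2/a_j$.

Under the feedback $u^0=a_hs$, $u^j=a_{j-1}y_1^j$, we have
\[
\varphi_h((y^h)^+)=0,\qquad\varphi_{j-1}((y^{j-1})^+)=\delta_j'a_{j-1}\varphi_j(y^j).
\]
So $s$ vanishes from time $h+2$ on, and the whole state vanishes from time $2h+3$ on. Hence $\rho_*=0$.

Now let $K$ be any gain, and let $g$ be its entry from $s$ to $u^0$. For all $y$ and $u$,
\[
\varphi_j(y)=\varphi_{j-1}(y_1,u)+\varphi_{j-1}(u,y_2)/a_{j-1}.
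\]
This implies $\E[\varphi_{j-1}((y^{j-1})^+)^2]\ge\E[\varphi_j(y^j)^2]$, whatever the input. Start from the state $x_0$ with $s=1$ and all $y^j=0$. Then $\E[\varphi_h(y^h)^2]=4(1-g/a_h)^2$ at time $1$, so $\E[s^2]\ge16(1-g/a_h)^2$ at time $h+2$. Since $\delta_0$ occurs only in the first equation, $s$ is orthogonal to the other coordinates at that time. Therefore
\[
\cT_K^{h+2}(x_0x_0^T)\succeq16(1-g/a_h)^2\,x_0x_0^T .
\]
By Lemma~\ref{lem:pos}(b), stability requires $|1-g/a_h|<1/4$, so $g>\frac34a_h$.
\eop

For these systems, no polynomial-time algorithm can write a stabilizing gain in binary.

\subsection{Comparison of the design conditions}
Table~\ref{tab} compares the conditions. All four apply to every system \eqref{eq:sys}, and the last two also contain linear equations. Being exact, the condition of Theorem~\ref{th:exact} with $\lambda=1$ holds precisely when that of \cite{Hosoe2019} is feasible. It therefore has none of the loss in admissible variance reported in \cite[Table~1]{Moussa2026}.

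\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Condition & Exact & LMI dimension & $n=m=10$\\
\midrule
Hosoe and Hagiwara \cite{Hosoe2019} & yes & up to $n+n^2(n+m)$ & up to $2010$\\
Moussa et al.\ \cite{Moussa2026} & no & $4n^2+nm$ & $500$\\
Joint second moment \cite{Gattami2014,Coppens2022} & yes & $n+m$ & $20$\\
Theorem~\ref{th:exact} & yes & $q\le n+m$ & $\le20$ ($\le10$ for deterministic $B$)\\
\bottomrule
\end{tabular}
\caption{Design conditions for $\rho(M(K))<1$.}\label{tab}
\end{table}

\section{Discussion \& Conclusion}\label{sec:concl}
We replaced the sufficient design condition of \cite{Moussa2026} by an exact condition whose LMI has dimension at most $n+m$. We then proved that the optimal mean-square decay factor, and a gain approaching it, can be computed to $b$ bits in time polynomial in $b$ and the data length. This holds for rational systems with rank-one uncertainties of nonsingular covariance, and for rational single-input systems. Proposition~\ref{prop:ex} shows that, when the number of inputs is unrestricted, the guarantee on the gain does not extend to rank two.

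The results have three limits. The exponent of the polynomial has not been optimized, and no claim is made about floating-point performance. The algorithm approximates $\rho_*$, and we do not prove that the inequality $\rho_*<1$ can be decided exactly in polynomial time. Finally, arbitrary uncertainties with a fixed number $m\ge2$ of inputs are covered neither by Theorem~\ref{th:main} nor by Proposition~\ref{prop:ex}, and we leave that case open.

\begin{thebibliography}{99}
\bibitem{Moussa2026} K.~Moussa, D.~Peaucelle, Y.~Hosoe and M.~Fiacchini. Linear stochastic systems with i.i.d.\ uncertainties: exact covariance characterization, stability analysis and state-feedback design. arXiv:2608.07028, 2026.
\bibitem{Moussa2025} K.~Moussa et al. Covariance propagation and stabilization for tube-based stochastic MPC under parametric and additive uncertainties. arXiv:2502.03944, 2025.
\bibitem{Moussa2025b} K.~Moussa et al. Covariance stabilization for a class of stochastic discrete-time linear systems using the S-variable approach. arXiv:2512.03615, 2025.
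\bibitem{Hosoe2019} Y.~Hosoe and T.~Hagiwara. Equivalent stability notions, Lyapunov inequality, and its application in discrete-time linear systems with stochastic dynamics determined by an i.i.d.\ process. \emph{IEEE Trans.\ Automatic Control}, 64, 2019.
\bibitem{Gattami2014} A.~Gattami. Multi-objective optimal control with arbitrary additive and multiplicative noise. arXiv:1402.3402, 2014.
\bibitem{Coppens2022} P.~Coppens and P.~Patrinos. Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062, 2022.
\bibitem{Ramana1997} M.~V.~Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Mathematical Programming}, 77, 1997.
\bibitem{Porkolab1997} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. \emph{Journal of Global Optimization}, 10, 1997.
\bibitem{Ahmadi2026} A.~A.~Ahmadi, A.~Chaudhry, I.~Narang and Y.~Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
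\bibitem{Jia2025} H.~Jia, Y.-H.~Ni and G.~Wang. Stabilizing rate of stochastic linear systems with multiplicative noise. arXiv:2512.06349, 2025.
\bibitem{Lu2002} J.~Lu and R.~E.~Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. \emph{IEEE Trans.\ Automatic Control}, 47, 2002.
\bibitem{Elia2005} N.~Elia. Remote stabilization over fading channels. \emph{Systems \& Control Letters}, 54, 2005.
\bibitem{Schrijver1986} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{GLS1988} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Hotz1987} A.~Hotz and R.~E.~Skelton. Covariance control theory. \emph{International Journal of Control}, 46, 1987.
\bibitem{Trentelman2001} H.~L.~Trentelman, A.~A.~Stoorvogel and M.~Hautus. \emph{Control Theory for Linear Systems}. Springer, 2001.
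\bibitem{Willems1976} J.~L.~Willems and J.~C.~Willems. Feedback stabilizability for stochastic systems with state and control dependent noise. \emph{Automatica}, 12:277--283, 1976.
\end{thebibliography}

\end{document}
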